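\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathsf E}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\Var}{\mathrm{Var}}

\title{A short proof of the corrected MISE expansion for gamma kernel estimates of a density derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the gamma kernel estimate of the derivative of a twice differentiable density $f$ on the positive semi-axis. The expansion of its mean integrated squared error (MISE) stated by Dobrovidov and Markovich is false: its bias term is wrong already for $f(x)=x^2e^{-x}/2$. We give a short proof of the correct expansion and find the optimal bandwidth, assuming their two integrability conditions and, in addition, $(xf'')'\in L^2(0,\infty)$. The added condition cannot be weakened. Under the original conditions it is necessary and sufficient for the MISE to be $O(n^{-4/7})$ at bandwidths of order $n^{-2/7}$.
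\end{abstract}

\section{Introduction}

Positive observations are common in finance, insurance and signal processing, and the gamma kernels of \citet{Chen} estimate their density without placing mass on the negative semi-axis. \citet{DM} differentiated this estimate in order to recover the density derivative. Their main theorem gives an expansion of the MISE, an optimal bandwidth and the rate $n^{-4/7}$. It was later used for dependent data by \citet{M}. That theorem cannot be proved as stated, because it has an elementary counterexample (Section 3). Its leading variance term is right, but its bias term and the constant in its bandwidth are not. Its assumptions also lack a condition on the third derivative.

The closest later work known to us is \citet{FH}, where gamma and beta kernel derivative estimates are shown to attain the rate $n^{-4/7}$ under third-order smoothness. We were unable to compare our proof with the text of that paper, and we claim no priority for the rate or for the role of the third derivative. We also borrow an idea from the saturation theory of Kantorovich polynomials, see \citet{Maier} and \citet{R}: a function is written as a mixture of logarithms, and the approximation error is studied on these.

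The goal of this work is a simple proof of the corrected theorem, under the original assumptions and one smoothness condition which is shown to be necessary. Two observations replace the long Taylor and digamma expansions of the original argument. Outside a small interval near zero, the bias is \emph{exactly} half the bandwidth times an average of $(xf'')'$, and this averaging is a contraction in $L^2$. In the variance, integrating first over the point of estimation leaves a single limit which does not involve $f$.

\section{Main results}

Let $X_1,\dots,X_n$ be independent observations with a density $f$ on $(0,\infty)$. Throughout, $f$ is twice differentiable on $(0,\infty)$. Integrals without limits are taken over $(0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(0,\infty)$. For a bandwidth $b>0$ put
\[
k_a(s)=\frac{s^{a-1}e^{-s}}{\Gamma(a)},\qquad
\rho_b(x)=\begin{cases}x/b,& x\ge 2b,\\ 1+(x/2b)^2,& 0\le x<2b.\end{cases}
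\]
Chen's estimate is $\hat f(x)=(nb)^{-1}\sum_i k_{\rho_b(x)}(X_i/b)$. Its derivative is
\begin{equation}\label{est}
\hat f'(x)=\frac{\omega(a)}{nb^2}\sum_{i=1}^n\partial_ak_a(X_i/b),\qquad a=\rho_b(x).
\end{equation}
Here $\omega(a)=b\rho_b'(x)=\min(1,\sqrt{a-1})$ and $\partial_ak_a(s)=(\ln s-\Psi(a))k_a(s)$, with $\Psi=\Gamma'/\Gamma$. In terms of the bias $B_b(x)=\E\hat f'(x)-f'(x)$,
\begin{equation}\label{mise}
\MISE=\E\|\hat f'-f'\|^2=\|B_b\|^2+\int\Var\hat f'(x)\,dx.
\end{equation}

The integrability assumptions of \citet{DM} are
\begin{equation}\tag{A}
I=\int\Big(\frac{f(x)}{3x^2}+f''(x)\Big)^2dx<\infty,\qquad V=\int x^{-3/2}f(x)\,dx<\infty.
\end{equation}
For $I\ne0$, $b\to0$ and $nb^{3/2}\to\infty$ they assert that
\begin{equation}\label{old}
\MISE=\frac{Ib^2}{16}+\frac1{4\sqrt\pi\,nb^{3/2}}\int x^{-3/2}\Big(f+\frac b2\Big(\frac fx-f'\Big)\Big)dx+o(b^2+n^{-1}b^{-3/2}).
\end{equation}
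The summand with the factor $b/2$ belongs to the remainder whenever its integral is finite. The term that needs correction is $Ib^2/16$. To correct it we use the condition
\begin{equation}\tag{B}
xf''(x)\ \text{is locally absolutely continuous on }(0,\infty),\qquad g=(xf'')'\in L^2(0,\infty),
\end{equation}
and we write $J=\|g\|^2=\int(f''+xf''')^2dx$.

\medskip\noindent
{\bf Lemma 1} (expectation). {\it Under {\rm(A)} and {\rm(B)}, $B_b/b\to g/2$ in $L^2(0,\infty)$ as $b\to0$. In particular,}
\[
\|B_b\|^2=\frac{Jb^2}{4}+o(b^2).
\]

The norm here includes the boundary interval $[0,2b)$. The same is true of the integral in the next statement.

\medskip\noindent
{\bf Lemma 2} (variance). {\it Under {\rm(A)} and {\rm(B)}, as $b\to0$, uniformly in $n$,}
\[
\int\Var\hat f'(x)\,dx=\frac{V+o(1)}{4\sqrt\pi\,nb^{3/2}}.
\]

\medskip\noindent
{\bf Theorem} (MISE). {\it Let {\rm(A)} hold and let $b=b_n\to0$.

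{\rm(i)} If {\rm(B)} holds, then $J>0$ and
\begin{equation}\label{new}
\MISE=\frac{Jb^2}{4}+\frac{V}{4\sqrt\pi\,nb^{3/2}}+o(b^2+n^{-1}b^{-3/2}).
\end{equation}
The sum of the two leading terms is smallest at
\begin{equation}\label{b0}
b_0=\Big(\frac{3V}{4\sqrt\pi\,J}\Big)^{2/7}n^{-2/7},
\end{equation}
and for this bandwidth $\MISE\sim\frac7{12}Jb_0^2$, which is of order $n^{-4/7}$.

{\rm(ii)} If {\rm(B)} fails, then $\MISE/b^2\to\infty$.}

\medskip
All proofs are in the Appendix. Part (ii) is not used in the proof of (i). It shows that (B) is forced: without it, no finite coefficient of $b^2$ makes \eqref{new} true at $b=n^{-2/7}$. Condition (B) does not follow from (A), as the density proportional to $x^2e^{-x}(1+|x-1|^{5/2})$ shows. Both conditions hold for the two densities of the next section.

\section{Numerical results}

The values in this section come from closed formulas, not from simulation. We first refute \eqref{old} without using the Theorem. Let $f(x)=x^2e^{-x}/2$. All integrals in \eqref{old} are finite, and
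\[
I=\frac1{36}\int(7-12x+3x^2)^2e^{-2x}dx=\frac{35}{144}.
\]
For $x>2b$ a gamma integral gives $\E\hat f(x)=\frac12x(x+b)(1+b)^{-2-x/b}$. Hence, for fixed $x>0$ and $b\to0$,
\begin{align*}
\E\hat f'(x)&=\frac12\Big(2x+b-x(x+b)\frac{\ln(1+b)}b\Big)(1+b)^{-2-x/b}\\
&=f'(x)+\frac b4(2-10x+7x^2-x^3)e^{-x}+O(b^2).
\end{align*}
By \eqref{mise} and Fatou's lemma,
\[
\liminf\frac{\MISE}{b^2}\ge\frac1{16}\int(2-10x+7x^2-x^3)^2e^{-2x}dx=\frac9{128}=\frac{162}{2304}.
\]
For the admissible bandwidth $b=n^{-1/4}$, however, \eqref{old} gives $\MISE/b^2\to I/16=35/2304$. So \eqref{old} is false.

The error arises in the proof of Lemma 1 of \citet{DM}, where a Taylor expansion is stopped at the second order and then divided by $b$. The third and fourth central moments of the kernel are $2xb^2$ and $3x^2b^2+6xb^3$, so both contribute to the bias at order $b$.

For the Maxwell density $f(x)=\sqrt{2/\pi}\,x^2e^{-x^2/2}$, which is the example of that paper,
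\[
V=\frac{2^{1/4}\Gamma(3/4)}{\sqrt\pi},\qquad I=\frac{553}{144\sqrt\pi},\qquad J=\frac{1467}{64\sqrt\pi}.
\]
The table compares the two bandwidths at $n=2000$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Bandwidth & derived from \eqref{old} & given by \eqref{b0}\\\hline
Value & 0.100 & 0.041\\\hline
Sum of the leading terms of \eqref{new} & 0.034 & 0.012\\\hline
\end{tabular}
\end{center}

\section{Conclusions}

For independent observations from a twice differentiable density satisfying (A), the estimate \eqref{est} with a bandwidth of order $n^{-2/7}$ has $\MISE=O(n^{-4/7})$ if and only if (B) holds. In that case its leading bias is $\frac b2(xf'')'$. Data-based bandwidth rules derived from \eqref{old} should therefore estimate $4J$ in place of $I$.

\section*{Appendix: proofs of the statements}

Below, $G_a$ is a random variable with density $k_a$, and $\ln_+=\max(\ln,0)$. Besides Stirling's formula we use one known property of the gamma function (see \citealp{Alzer}):
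\begin{equation}\label{theta}
\theta(a)=a(\ln a-\Psi(a))\ \text{ is decreasing on }(0,\infty),\qquad \tfrac12\le\theta(a)\le1.
\end{equation}
Indeed, Binet's formula reads $\theta(a)=\int e^{-u}\chi(u/a)\,du$ with $\chi(t)=(1-e^{-t})^{-1}-t^{-1}$. The function $\chi$ increases from $1/2$ to $1$, because $\chi'(t)=t^{-2}-(2\sinh\frac t2)^{-2}>0$.

\bigskip\noindent
{\bf Proof of Lemma 1.}

\smallskip\noindent
1) \emph{The derivative is a mixture of logarithms.} We claim that $f(0+)=0$ and
\begin{equation}\label{rep}
f'(y)=\int\ln_+(y/t)\,g(t)\,dt,\qquad f'(y)^2\le2y\int_0^yg^2.
\end{equation}
Call the first integral $h(y)$. It obeys the stated bound by the Cauchy--Schwarz inequality, and $yh'(y)=\int_0^yg=O(y^{1/2})$. Thus $y(f''-h')$ is constant, so $f(y)=c_0+c_1y\ln y+c_2y+\int_0^yh$. Consequently
\[
\frac{f(y)}{3y^2}+f''(y)=\frac{c_0}{3y^2}+\frac{c_1(\ln y+3)+c_2}{3y}+O(y^{-1/2}),\qquad y\to0.
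\]
Since $I<\infty$, the constants $c_0,c_1,c_2$ vanish in turn. This proves the claim.

\smallskip\noindent
2) \emph{The expectation is an average of $f'$.} The function $s\mapsto\partial_ak_a(s)$ has integral zero and changes sign once, from minus to plus. Hence $p_a(y)=\int_y^\infty\partial_ak_a(s)\,ds\ge0$. If $F(s)=\int_0^sF'$ and $\int_0^s|F'|$ is bounded by a polynomial, Fubini's theorem gives
\begin{equation}\label{gen}
\frac d{da}\E F(G_a)=\int F(s)\,\partial_ak_a(s)\,ds=\int F'(y)p_a(y)\,dy.
\end{equation}
(This is a form of the usual generator identity for the gamma process.) Taking $F(s)=s$ shows that $p_a$ is a probability density. Let $Y_a$ have this density. Taking $F(s)=f(bs)$ gives
\begin{equation}\label{mean}
\E\hat f'(x)=\omega(a)\,\E f'(bY_a),\qquad a=\rho_b(x).
\end{equation}
Next, apply \eqref{gen} to the identities
\[
\E G_a^{j+1}=a(a+1)\cdots(a+j),\qquad \E(G_a\ln G_a)=a\Psi(a+1)=a\ln a+1-\theta(a).
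\]
For integers $j\ge1$, with dots denoting lower terms of a polynomial in $a$, we get
\begin{equation}\label{mom}
\E Y_a^j=a^j+\tfrac12j^2a^{j-1}+\cdots,\qquad \E\ln Y_a=\ln a-\theta'(a)\ge\ln a.
\end{equation}

\smallskip\noindent
3) \emph{The bias is an average of $g$.} Define, for $a,s,x>0$,
\[
q_a(s)=2\big(\E\ln_+(Y_a/s)-\ln_+(a/s)\big),\qquad S_bv(x)=\int q_{x/b}(s)\,v(bs)\,ds.
\]
Insert \eqref{rep} into \eqref{mean} and put $t=bs$. Fubini's theorem applies because $\int\ln_+(y/t)|g(t)|\,dt\le\sqrt{2Jy}$. We obtain the exact formula
\begin{equation}\label{exact}
B_b(x)=\frac b2\,S_bg(x),\qquad x\ge2b.
\end{equation}
The kernel $q$ has three properties.

(a) $q_a(s)\ge0$. Indeed, $\E\ln_+(Y_a/s)\ge\max(\E\ln Y_a-\ln s,0)\ge\ln_+(a/s)$ by \eqref{mom}.

(b) $q_a$ is a probability density, and under $q_{x/b}$ the variable $bs$ tends to $x$ in mean square as $b\to0$. Indeed, $\int s^{j-1}\ln_+(y/s)\,ds=y^j/j^2$. By \eqref{mom}, $\int s^{j-1}q_a(s)\,ds=2j^{-2}(\E Y_a^j-a^j)$ is therefore a monic polynomial in $a$ of degree $j-1$. Take $j=1,2,3$.

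(c) $\int q_a(s)\,da\le1$ for every $s$. To see this, let $F(y)=\int_0^y\ln_+(u/s)\,du$ and $D(a)=\E F(G_a)-F(a)$. Then $q_a(s)=2D'(a)$ by \eqref{gen}. Both $F(y)$ and $y\ln y-F(y)$ are convex, so Jensen's inequality gives
\[
0\le D(a)\le\E(G_a\ln G_a)-a\ln a=1-\theta(a)\le\tfrac12.
\]

\smallskip\noindent
4) \emph{Passage to the limit.} By (a)--(c) and the Cauchy--Schwarz inequality,
\[
\|S_bv\|^2\le b\iint q_a(s)\,v(bs)^2\,ds\,da\le\|v\|^2.
\]
If $v$ is continuous with compact support, then $S_bv\to v$ pointwise and boundedly by (b). Hence
\[
\|S_bv-v\|^2\le2\|v\|^2-2\int v\,S_bv\to0.
\]
Such $v$ are dense in $L^2$ and the $S_b$ are contractions, so $S_bg\to g$ in $L^2$.

In view of \eqref{exact} and $\int_0^{2b}g^2\to0$, it remains to show that $\int_0^{2b}B_b^2=o(b^2)$. Put $h_b(y)=b^{-1/2}f'(by)$. By \eqref{rep}, $h_b(y)\to0$ and $|h_b(y)|\le\sqrt{2Jy}$. Since $\E Y_a=a+\frac12$, formula \eqref{mean} and dominated convergence give
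\[
b^{-2}\int_0^{2b}B_b^2=\int_0^2\Big(\frac u2\,\E h_b(Y_{1+u^2/4})-h_b(u)\Big)^2du\to0.\qquad\Box
\]

\bigskip\noindent
{\bf Proof of Lemma 2.}

\smallskip\noindent
Integrate the square of one summand of \eqref{est} over $x$ first, with $a=\rho_b(x)$ as the variable. This gives
\begin{equation}\label{var}
nb^{3/2}\int\Var\hat f'(x)\,dx=\int W(t/b)\,t^{-3/2}f(t)\,dt-b^{3/2}\|f'+B_b\|^2,
\end{equation}
where
\[
W(s)=s^{3/2}\int_1^\infty\omega(a)\,(\partial_ak_a(s))^2\,da.
\]
By Lemma 1 and dominated convergence, it suffices to show that $f'\in L^2$, that $W$ is bounded, and that $W(s)\to1/(4\sqrt\pi)$ as $s\to\infty$.

\smallskip\noindent
1) \emph{The norm of $f'$.} On $(0,1]$ the function $f'$ is bounded by \eqref{rep}. For $x\ge1$, put $w(u)=1-3u^2+2u^3$ and $r=f/(3x^2)+f''$. Two integrations by parts give
\[
|f'(x)|=\Big|\int_0^1\big(w''(u)f(x+u)-w(u)f''(x+u)\big)du\Big|\le\int_x^{x+1}(7f+|r|).
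\]
As $f\in L^1$ and $r\in L^2$, the right side is in $L^2$ by Young's convolution inequality.

\smallskip\noindent
2) \emph{The function $W$.} For $M\ge1$, $s\le M$ and $a\ge1$ we have
\[
|\partial_ak_a(s)|\le(|\ln s|+|\Psi(a)|)\,M^{a-1}/\Gamma(a).
\]
So $W$ is bounded on every interval $(0,M]$, and only its limit remains to be found. For $s\ge1$ substitute $a=s+z\sqrt s$ and put
\[
\phi_s(z)=\sqrt s\,k_a(s),\qquad
\ell_s(z)=\sqrt s\,(\Psi(a)-\ln s)=\sqrt s\Big(\ln\frac as-\frac{\theta(a)}a\Big).
\]
Then
\[
W(s)=\int_{\{z:\,a\ge1\}}\omega(a)\,\ell_s(z)^2\phi_s(z)^2\,dz,\qquad
\phi_s(z)=\phi_s(0)\exp\Big(-\int_0^z\ell_s\Big).
\]
For $a\ge1$ we have $|\ln(a/s)|\le|a-s|/\min(a,s)$ and $s/a+a/s=2+z^2/a\le2+z^2$. Together with \eqref{theta}, these give
\[
|\ell_s(z)|\le(1+|z|)(2+z^2).
\]
As $s\to\infty$, we have $\ell_s(z)\to z$, and $\phi_s(0)\to(2\pi)^{-1/2}$ by Stirling's formula. Hence $\phi_s(z)\to(2\pi)^{-1/2}e^{-z^2/2}$. Moreover, $\ell_s$ is increasing, so for large $s$ it is at least $1$ on $z\ge2$ and at most $-1$ on $z\le-2$. Thus $\phi_s(z)\le Ce^{-|z|}$ for large $s$, with $C$ independent of $s$. By dominated convergence,
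\[
W(s)\to\frac1{2\pi}\int_{-\infty}^\infty z^2e^{-z^2}dz=\frac1{4\sqrt\pi}.\qquad\Box
\]

\bigskip\noindent
{\bf Proof of Theorem.}

\smallskip\noindent
(i) If $J=0$, then $f'=0$ by \eqref{rep}, which is impossible for a density. Formula \eqref{new} follows from \eqref{mise} and the two lemmas. The sum of its leading terms is convex in $b$, and its derivative vanishes when $b^{7/2}=3V/(4\sqrt\pi Jn)$. This is \eqref{b0}. At that point the two terms equal $Jb_0^2/4$ and $Jb_0^2/3$.

\smallskip\noindent
(ii) We need the pointwise bias formula of \citet{Chen},
\begin{equation}\label{chen}
\E\hat f(x)=f(x)+\tfrac12\,b\,xf''(x)+o(b),\qquad x>0\ \text{fixed},
\end{equation}
and we verify it under our assumptions. Let $a=x/b\ge2$. Then $\E\hat f(x)=\E f(bG_a)$, and $bG_a$ has mean $x$ and variance $bx$. So we must show that $\E R(bG_a)=o(b)$, where $R$ is $f$ minus its second-order Taylor polynomial at $x$.

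Given $\varepsilon>0$, choose $\delta>0$ such that $|R(t)|\le\varepsilon(t-x)^2$ for $|t-x|\le\delta$. This interval contributes at most $\varepsilon bx$. Outside it, with $\tau=t/x$, the density of $bG_a$ is
\[
\frac{a^ae^{-a}}{x\Gamma(a)}\,(\tau e^{1-\tau})^{a-1}e^{1-\tau}\le C\sqrt a\,\lambda^{a-1}e^{-t/x},
\]
where $C$ and $\lambda<1$ depend only on $x$ and $\delta$. Since $\int|R(t)|e^{-t/x}dt<\infty$, this part contributes $o(b)$, and \eqref{chen} follows.

Now suppose that $\MISE/b^2$ is bounded along a subsequence. By \eqref{mise}, along a further subsequence $2B_b/b$ converges weakly in $L^2$ to some $\gamma$. For $2b<u<v$, the function $\partial_ak_a(s)$ is bounded on $u/b\le a\le v/b$, $s>0$, so Fubini's theorem gives
\[
\int_u^v\frac{2B_b(x)}b\,dx=\frac2b\Big[\E\hat f(x)-f(x)\Big]_{x=u}^{x=v}.
\]
Letting $b\to0$ and using \eqref{chen}, we obtain $\int_u^v\gamma=vf''(v)-uf''(u)$ for all $0<u<v$. Thus (B) holds with $g=\gamma$. \quad$\Box$

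\end{document}
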